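# A Compact Flow Formulation for Location-Routing with Integrality Gap Below 4 for Metric Costs and Uncapacitated Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contardo, Cordeau and Gendron introduced three flow formulations for the capacitated location-routing problem and derived two families of multistar inequalities from them. We give a polynomial-size formulation that dominates all three and implies a stronger family of inequalities. The earlier formulations have unbounded integrality gaps, even with metric costs and uncapacitated facilities. Under these two assumptions, the new one has gap at most 3.99 for arbitrary unsplittable demands, 3.81 if no demand exceeds half the vehicle capacity, and 3.56 for unit demands. The proof is a deterministic polynomial-time rounding algorithm, so it also improves the best known approximation ratio in this setting, 4.169. With metric costs and capacitated facilities, the gap remains constant if each facility may serve twice its capacity plus two vehicle loads.

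**Keywords.** Location-routing, flow formulations, multistar inequalities, integrality gap.

## 1 Introduction

An instance of the *Capacitated Location-Routing Problem* (CLRP) has facilities $I$, customers $J$ and symmetric travel costs $c\ge0$. Facility $i$ has opening cost $f_i\ge 0$ and capacity $b_i$. Vehicles have capacity $Q$, and customer $j$ has demand $0<d_j\le Q$. A solution opens some facilities and places each customer on exactly one closed route through an open facility, respecting both kinds of capacity. The sum of opening and routing costs is to be minimized. Costs are *metric* if they satisfy the triangle inequality on $I\cup J$. Facilities are *uncapacitated* if $b_i\ge\sum_j d_j$ for all $i$.

Belenguer et al. [5] gave a two-index vehicle-flow formulation, denoted VF2. Contardo, Cordeau and Gendron [8] added a three-index vehicle-flow formulation VF3 and two-commodity flow formulations CF2 and CF3, based on the model of Baldacci et al. [3]. They showed that CF2 and CF3, with their flow inequalities, imply multistar inequalities called y-GLM and y-LRGLM, respectively. For a single depot, Letchford and Salazar-González [19] obtained stronger relaxations from multi-commodity flows. These results compare relaxations with one another, and do not bound their distance from the optimum.

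Worst-case guarantees have come from approximation algorithms for metric costs. With uncapacitated facilities, Harks et al. [15] obtained the ratio 4.38. Zhao, Xiao and Wang [24] lowered it to 4.169, and to 4.091 when deliveries may be split. To our knowledge, these are the best published ratios. Ratios below 4 are known when there are no opening costs: Friggstad and Mömke [11] obtained 3.9365 for unit demands by LP rounding, and Zhao and Xiao [22] obtained $10/3$ for splittable and 3.792 for unsplittable demands. For capacitated facilities, Carrasco Heine et al. [6] gave a constant ratio with a small capacity violation. Zhao and Xiao [23] removed the violation when deliveries may be split and $b_i\ge Q$.

This paper makes four contributions.

i. We strengthen CF3 to a formulation CF3⁺ with $O(|I||J|^3)$ variables and constraints. It dominates VF3, CF2 and CF3, and implies a family of inequalities that subsumes the y-GLM, the y-LRGLM and the path constraints of [5].

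ii. We show that the bound of CF3⁺ can be $|J|/4$ times that of each of the four earlier formulations, taken with their flow inequalities but without the additional facility-related cuts of [8].

iii. For metric costs and uncapacitated facilities, we round any fractional solution of CF3⁺ at a loss of a factor at most 3.99. This is our main result.

iv. For metric costs and arbitrary facility capacities, we round at a loss of a factor at most 38, with load at most $2b_i+2Q$ at facility $i$.

Section 2 presents and compares the formulations. Section 3 states the main theorem and describes the rounding algorithm. Section 4 concludes. The lemmas and propositions are proved in the Appendix.

## 2 Mathematical Formulations

We recall CF3 and then add two groups of constraints to it. For a vector $a$ and a set $A$, we write $a(A)=\sum_{e\in A}a_e$. The edges with exactly one end in a node set $S$ form $\delta(S)$. The arcs entering and leaving $S$ form $\delta^-(S)$ and $\delta^+(S)$.

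### 2.1 The three-index two-commodity flow formulation [8]

Each facility $i$ has a copy $i'$ at which its routes end, and $d_i=d_{i'}=0$. Let $E_i$ consist of all pairs in $J\cup\{i,i'\}$ other than $\{i,i'\}$. Binary variables record whether $i$ is open ($z_i$), serves $j$ ($u_{ij}$), serves $j$ by a single-customer route ($y_{ij}$), or uses edge $e$ on a longer route ($x^i_e$). On a used edge, $w^i$ is the vehicle load in the direction of travel and the free space in the opposite direction. The objective is $F+R$, where

$$F=\sum_i f_iz_i,\qquad R=\sum_iR_i,\qquad R_i=\sum_{e\in E_i}c_ex^i_e+2\sum_jc_{ij}y_{ij}.$$

For $i\in I$ and $j\in J$, the constraints are

$$\sum_{k\in I} u_{kj}=1,\tag{1}$$
$$x^i_{ij}+x^i_{i'j}+y_{ij}\le u_{ij}\le z_i,\tag{2}$$
$$x^i(\delta(j))=2(u_{ij}-y_{ij}),\tag{3}$$
$$w^i(\delta^-(j))-w^i(\delta^+(j))=2d_j(u_{ij}-y_{ij}),\tag{4}$$
$$w^i(\delta^+(i))+\sum_{k\in J}d_ky_{ik}\le b_iz_i,\qquad w^i(\delta^+(i'))=Qx^i(\delta(i)).\tag{5}$$

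In addition, for both orientations $(k,j)$ of each edge of $E_i$,

$$w^i_{kj}+w^i_{jk}=Qx^i_{kj},\qquad w^i_{kj}\ge d_jx^i_{kj}.\tag{6}$$

The inequalities in (6) are the flow inequalities of [8]. We always include them in CF3, and their aggregated form in CF2.

### 2.2 A strengthened formulation

Call customer $j$ *large* if $d_j>Q/2$. Put $\ell_j=1$ for large customers and $\ell_j=0$ for all other nodes. A route contains at most one large customer, so $\ell$ acts as a second demand vector, for vehicles of capacity 1. With the same index ranges as in (4) and (6), we add

$$\hat w^i(\delta^-(j))-\hat w^i(\delta^+(j))=2\ell_j(u_{ij}-y_{ij}),\tag{7}$$
$$\hat w^i_{kj}+\hat w^i_{jk}=x^i_{kj},\qquad \hat w^i_{kj}\ge \ell_jx^i_{kj}.\tag{8}$$

We also require each facility to be connected to its own customers:

$$x^i(\delta(S))\ge2(u_{ij}-y_{ij})\qquad i\in I,\ j\in S\subseteq J.\tag{9}$$

By the max-flow min-cut theorem, (9) is equivalent to the existence, for each pair $(i,j)$, of a flow of value $2(u_{ij}-y_{ij})$ from $\{i,i'\}$ to $j$ under capacities $x^i$. We call (1)–(9), written with these flows, formulation CF3⁺. It has $O(|I||J|^3)$ variables and constraints.

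Both additions are of familiar types. Constraints (7)–(8) generate knapsack large multistar inequalities [18], and (9) is a facility-indexed version of the connectivity constraints used, for instance, in [17]. Our contribution is the guarantee they yield together with CF3.

For $h\in\mathbb R^J$ and nonempty $S\subseteq J$, let

$$M^i_h(S)=\sum_{j\in S}h_j(u_{ij}-y_{ij})+\sum_{k\in S}\sum_{j\in J\setminus S}h_jx^i_{kj}.$$

**Proposition 2.1.** *CF3⁺ is valid for the CLRP. For all $H\subseteq I$ and nonempty $S\subseteq J$, its linear relaxation implies*

$$\sum_{i\in I\setminus H}x^i(\delta(S))\ge2\sum_{i\in I\setminus H}\max\Big\{M^i_{d/Q}(S),\ M^i_\ell(S),\ \max_{j\in S}(u_{ij}-y_{ij})\Big\}.\tag{10}$$

*It also implies the path constraints of [5], and its value is at least that of the relaxations of VF3, CF2 and CF3.*

**Remark.** Keeping only the first term of each maximum gives the y-LRGLM of [8, Proposition 2.2]. If also $H=\emptyset$, it gives the y-GLM.

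**Proposition 2.2.** *For every $n\ge4$ there is a metric instance with $n$ unit-demand customers and two uncapacitated facilities on which the optimum and the relaxation of CF3⁺ both have value 1, while the relaxations of VF2, VF3, CF2 and CF3 have value at most $4/n$.*

**Remark.** The fractional point in the proof also satisfies every inequality that is valid for the vehicle routing problem obtained by contracting the facilities. We make no such claim for the other cuts of [8, Section 3].

## 3 The Rounding Algorithm

We distinguish three cases, with the parameters of Table 1.

| Case | Demands | $h_j$ | $\lambda$ | $\beta$ | $t$ | Gap |
|---|---|---|---|---|---|---|
| (a) | arbitrary | $(8d_j/Q+\ell_j)/9$ | $8/5$ | $9/5$ | 2.93 | 3.99 |
| (b) | $d_j\le Q/2$ | $d_j/Q$ | $8/5$ | $8/5$ | 2.74 | 3.81 |
| (c) | $d_j=1$, $Q$ integer | $d_j/Q$ | $4/3$ | $4/3$ | 2.474 | 3.56 |

Table 1: Parameters and upper bounds on the integrality gap

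**Theorem 3.1.** *Suppose that costs are metric and facilities are uncapacitated. From any feasible point of the relaxation of CF3⁺, one can compute in deterministic polynomial time a CLRP solution of cost at most*

$$(1+t+e^{-t})\,F+\big(2+\beta+(\lambda+\beta)e^{-t}\big)\,R.\tag{11}$$

*Hence the integrality gap of CF3⁺, and the approximation ratio obtained by solving and rounding its relaxation, are at most the last entry of the relevant row of Table 1.*

Bound (11) follows from Propositions 3.4 and 3.5 below. Its two coefficients are less than 3.984 in case (a), 3.807 in case (b) and 3.559 in case (c), which gives the second statement. From now on costs are metric and a feasible fractional point is fixed.

### 3.1 Labelled forests

A *labelled forest* consists of:

- a set $O$ of open facilities;
- a parent $p(j)\in J\cup O$ for each customer, with no cycles;
- labels $\varphi(j)\ge c(j,O):=\min_{i\in O}c_{ij}$ for $j\in J$, and $\varphi(i)=0$ for $i\in O$.

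Write

$$c_j=c_{p(j)j},\qquad \Delta_j=\varphi(p(j))-\varphi(j),\qquad r_j=\max\{0,c_j+\Delta_j\}.$$

Thus $r_j$ is the part of an edge's length that is not accounted for by an increase in label. It is a form of the *regret* used in [12]. The *value* of the forest is

$$f(O)+\sum_{j\in J}\big(2c_j+\lambda r_j+2\beta h_j\varphi(j)\big).\tag{12}$$

### 3.2 Decomposing the fractional solution

A *potential* is a function $\psi\ge0$ on $I\cup J$ with $|\psi(k)-\psi(j)|\le c_{kj}$ for all $k,j$. For a potential $\psi$, define the nonnegative arc costs

$$\tau_\psi(k,j)=2c_{kj}+\lambda\big(c_{kj}+\psi(k)-\psi(j)\big).$$

A *packing* for facility $i$ is a family of out-arborescences $B$ rooted at $i$, each on a subset of $J\cup\{i\}$, with weights $\gamma_B\ge 0$ of total $z_i$. Each customer $j$ must lie in arborescences of total weight exactly $u_{ij}$.

The commodity flows orient the edges so that each customer has an excess proportional to $h_j$. This lets a single packing pay for both the regrets and the labels, whatever the potential.

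**Lemma 3.2.** *For each $i\in I$, one can compute in polynomial time a packing such that every potential $\psi$ with $\psi(i)=0$ satisfies*

$$\sum_B\gamma_B\sum_{(k,j)\in B}\big(\tau_\psi(k,j)+2\beta h_j\psi(j)\big)\le(2+\beta)R_i.$$

*Moreover, $2\sum_jh_jc_{ij}u_{ij}\le R_i$, and this also holds with $d/Q$ in place of $h$.*

**Lemma 3.3.** *Let $\psi$ be a potential and let $\lambda\ge0$ be arbitrary. On $J\cup\{0\}$, give the arcs between customers the costs $\tau_\psi$, and give arc $(0,j)$ the cost $\min_i\{f_i+(2+\lambda)c_{ij}\}$. A cheapest spanning arborescence rooted at $0$ costs at most $F+(2+\lambda)R$.*

### 3.3 Building the forest

We adapt greedy augmentation for facility location [7, 13]. The obstacle is that opening a facility changes the distances to $O$, which can increase the regrets of edges chosen earlier. We avoid this by changing a customer's label only when its parent is reset.

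Let $N=\lceil2t|I|\rceil$, $\eta=t/N$ and $\varepsilon=(1-\eta)^N\le e^{-t}$. The algorithm keeps a set $O_s$ of facilities, the potential $\psi_s=c(\cdot,O_s)$, and a *charge* for each customer. Let $X_s$ be the total charge after step $s$.

i. Compute $O_0$ by the facility location algorithm of Jain et al. [16], with customer weights $2\beta\varepsilon h_j$.

ii. Take the parents from the arborescence of Lemma 3.3 for $\psi_0$, replacing node $0$ on each of its arcs by a facility attaining the minimum. Set $\varphi(j)=\psi_0(j)$. Charge $j$ the cost of its entering arc plus $2\beta h_j\psi_0(j)$.

iii. For $s=1,\dots,N$, either change nothing, or choose a facility $i$ and an arborescence $B$ of its packing from Lemma 3.2. In the latter case set $O_s=O_{s-1}\cup\{i\}$. Then, for each $(k,j)\in B$, reset $p(j)=k$ and $\varphi(j)=\psi_s(j)$, and replace the charge of $j$ by $\tau_{\psi_s}(k,j)+2\beta h_j\psi_s(j)$. Among all these options, take one that minimizes
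$$\Phi_s=f(O_s)+(1-\eta)^{N-s}X_s.$$

iv. Let $O$ consist of $O_N$ and all facilities that are parents, and give them label 0.

**Proposition 3.4.** *The algorithm runs in polynomial time and returns a labelled forest of value at most (11).*

### 3.4 Cutting the forest into routes

Put $q_j=d_j/Q$ if $j$ is not large, and $q_j=0$ otherwise. The *load* of a customer set $P$ is $q(P)$.

In the first two rules below, each large customer gets its own route from a nearest open facility. The other customers are collected into sets called *pieces*. All customers are processed, children before parents. At $j$, we take the pieces passed up by its children, together with $\{j\}$ if $j$ is not large. The rule merges pieces, *closes* some of them, and passes the others to $p(j)$. Pieces that reach a facility are closed there. Each closed piece becomes a route.

**Rule 1.** While at least two pieces remain, take any two. Merge them if their total load is at most 1. Otherwise close the heavier.

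**Rule 2.** Merge pairs of pieces of total load at most $1/2$ for as long as possible. Then, while at least three pieces remain, take any three. If the two heaviest have total load at least $2/3$, close their union. Otherwise close the union of all three.

**Rule 3** (case (c) only). List the customers of each tree in depth-first preorder. Mark every $Q$-th customer, beginning at a position in $\{1,\dots,Q\}$, and start a new route at each mark.

Rule 1 is essentially the tree splitting of [15], and Rule 3 is iterated tour partitioning [14]. Two partitioning algorithms are also combined in [22], for the case without opening costs. Rule 2 is what takes unsplittable demands below 4. Away from the roots, it fills vehicles to two thirds, while sending at most two pieces along any edge. A sharper analysis of Rule 1 pays part of the cost of the second piece.

**Proposition 3.5.** *If facilities are uncapacitated, then from any labelled forest these rules give, in polynomial time, a CLRP solution of cost at most (12).*

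### 3.5 Capacitated facilities

With facility capacities enforced exactly, CF3⁺ inherits the unbounded gap of capacitated facility location. Take $c=0$, $Q=1$, $n$ unit demands, a free facility of capacity $n-1$, and a facility of cost 1 and capacity $n$. The optimum is 1, and the relaxation has value at most $1/n$.

The gap becomes constant once capacities are relaxed. The proof follows the clustering and assignment scheme of [6]. Its purpose is to bound the strength of CF3⁺; as an algorithm, it does not improve on [6, 23].

**Proposition 3.6.** *For metric costs and arbitrary $b_i$, one can compute in polynomial time open facilities and routes of total cost at most $19(F+2R)$ that serve every customer once, respect the vehicle capacity, and assign demand at most $2b_i+2Q$ to each facility $i$.*

## 4 Concluding Remarks

Two groups of constraints turn the three-index two-commodity formulation of [8] into a compact model with gap below 4, for metric costs and uncapacitated facilities. The commodity flows that generate the multistar inequalities also supply the orientation needed for rounding.

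The improvement in approximation ratio concerns instances with opening costs. Without them, letting $t$ grow in (11) gives ratios tending to 3.8 in case (a) and $10/3$ in case (c), which do not improve on [22]. We do not claim that our constants are tight, and we have not tested CF3⁺ computationally.

## A Proofs of lemmas and propositions

We use five known results, each with a deterministic polynomial-time algorithm. The last two are needed only for Proposition 3.6.

**(K1)** [4, 20] Consider a digraph with a root and nonnegative rational arc weights, in which every non-root node has in-weight at least its out-weight. Let $\kappa_j$ be the maximum flow value from the root to $j$, and let $K\ge0$ be rational. There are weighted out-arborescences from the root, of total weight $K$, that use each arc to at most its weight and contain each non-root node $j$ with total weight $\min\{K,\kappa_j\}$.

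**(K2)** [9, 10] For nonnegative arc costs, a cheapest spanning arborescence costs no more than any nonnegative arc vector that enters every nonempty set of non-root nodes with weight at least 1.

**(K3)** [16] For metric costs and customer weights $m_j>0$, one can find a nonempty $O\subseteq I$ such that
$$f(O)+\sum_jm_jc(j,O)\le\sum_if_iz_i+2\sum_{i,j}m_jc_{ij}u_{ij}$$
whenever $0\le u_{ij}\le z_i$ and $\sum_iu_{ij}=1$.

**(K4)** [1], see also [2]. A solution of the standard relaxation of metric capacitated facility location with splittable demands can be rounded to integral openings and a fractional assignment. The cost grows by a factor at most 18, and each open facility serves at most twice its capacity.

**(K5)** [21] A fractional assignment of jobs to machines can be rounded within its support at no greater cost, so that each machine's load grows by at most the largest job size.

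**Proof of Proposition 2.1.** For validity, it suffices to extend the CF3 encoding of a CLRP solution. A route with several customers is a path from $i$ to $i'$. It crosses $\delta(S)$ at least twice if it meets $S$, which gives (9). If it has a large customer, direct all its edges towards that customer. Otherwise direct them from $i$ to $i'$. Setting $\hat w^i=1$ on these arcs and $0$ elsewhere satisfies (7)–(8).

For (10), let $(a,h)$ be $(w^i/Q,d/Q)$ or $(\hat w^i,\ell)$. As in [8], summing (4) or (7) over $S$ gives

$$x^i(\delta(S))=a(\delta^-(S))+a(\delta^+(S))=2\sum_{j\in S}h_j(u_{ij}-y_{ij})+2a(\delta^+(S))\ge2M^i_h(S).$$

Combine this with (9) and sum over $i\notin H$.

Now let $x=\sum_ix^i$, with each $i'$ identified with $i$. The path constraints are

$$x(\delta(S))\ge2\sum_{i\in I_1}x_{ik}+2\sum_{i\in I\setminus I_1}x_{ij}\qquad k,j\in S,\ I_1\subseteq I.$$

They follow from (2) and (9), using customer $k$ for $i\in I_1$ and customer $j$ otherwise. Constraints (3) and (9) with $S=\{k,j\}$ give $x^i_{kj}\le u_{ij}$, so $x_{kj}\le1$. The other constraints of CF2 follow from (1)–(6), directly or by summing over $i$.

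Besides (1)–(3) and variable bounds, VF3 requires

$$x^i(\delta(S))+2\sum_{j\in S}y_{ij}\ge\frac2Q\sum_{j\in S}d_ju_{ij},\qquad \sum_jd_ju_{ij}\le b_iz_i.\tag{13}$$

The first inequality follows from $x^i(\delta(S))\ge2M^i_{d/Q}(S)$. For the second, the net outflow of $w^i$ is $2w^i(\delta^+(i))-Qx^i(\delta(i))$ at $i$, and at most $Qx^i(\delta(i))$ at $i'$. By (4), the two net outflows sum to $2\sum_jd_j(u_{ij}-y_{ij})$. Hence $\sum_jd_j(u_{ij}-y_{ij})\le w^i(\delta^+(i))$, and (5) completes the proof. □

**Proof of Proposition 2.2.** Place all customers and facility 1 at one point, and facility 2 at distance 1. Let $f_1=1$, $f_2=0$, $b_1=b_2=n+1$ and $Q=n^2$. Opening facility 1 gives a solution of cost 1. In CF3⁺, (9) with $S=J$ gives $R_2\ge2u_{2j}\ge2(1-z_1)$. So the relaxation has value at least $2-z_1\ge1$.

For the other formulations, put $m_1=1-1/n$ and $m_2=1/n$. Set $y=0$, $z_1=u_{1j}=2/n$, $z_2=1$ and $u_{2j}=1-2/n$. For distinct customers $k,j$, set

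$$x^i_{ij}=x^i_{i'j}=\frac{m_i}n,\qquad x^i_{kj}=\frac{2(u_{ij}-m_i/n)}{n-1},\qquad w^i_{kj}=\frac Q2x^i_{kj},$$

$$w^i_{ij}=u_{ij},\qquad w^i_{ji}=nm_i-u_{ij},\qquad w^i_{i'j}=nm_i,\qquad w^i_{ji'}=0.$$

Since $2m_i/n\le u_{ij}\le nm_i$, substitution verifies (1)–(6). The cost is $F+R=2/n+2/n$.

When the facilities are contracted, the aggregated vector $x$ equals $2/n$ on every edge. It is therefore the average of all Hamiltonian cycles, each of which is a feasible route. In particular, the rounded capacity cuts of VF2 hold. The path constraints hold because their right-hand sides are at most $8/n\le2$. The facility capacity inequalities of VF2 are vacuous, since $b_i>d(J)$. The remaining constraints of VF2, VF3 and CF2 follow from (1)–(6) as in the previous proof. □

**Proof of Lemma 3.2.** Identify $i'$ with $i$. Let $\bar x$ be $x^i$ with $2y_{ij}$ added on each edge $\{i,j\}$. Then $\bar x$ has cost $R_i$ and degree $2u_{ij}$ at customer $j$, and $\bar x(\delta(S))\ge2u_{ij}$ for $j\in S\subseteq J$.

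The vector $h$ is a convex combination of $d/Q$ and $\ell$. Take the same combination of $w^i/Q$ and $\hat w^i$. Add $(1+h_j)y_{ij}$ on arc $(i,j)$ and $(1-h_j)y_{ij}$ on arc $(j,i)$. By (4) and (6)–(8), the resulting vector $a\ge0$ satisfies $a_{kj}+a_{jk}=\bar x_{kj}$ on every edge, and has excess $2h_ju_{ij}$ at customer $j$. Consequently

$$a(\delta^-(j))=(1+h_j)u_{ij},\qquad a(\delta^+(j))=(1-h_j)u_{ij},$$

$$a(\delta^-(S))=\tfrac12\bar x(\delta(S))+\sum_{j\in S}h_ju_{ij}\qquad S\subseteq J.$$

Obtain $a'\le a$ by deleting the arcs into $i$ and dividing the weights of the arcs into each customer $j$ by $1+h_j$. This removes weight $h_ju_{ij}$ from the arcs into $j$, so $a'(\delta^-(S))\ge\bar x(\delta(S))/2$. Customer $j$ now has in-weight $u_{ij}$ and out-weight at most $u_{ij}$. Thus $\kappa_j=u_{ij}\le z_i$, and (K1) with $K=z_i$ gives a packing whose arc usage is at most $a$.

For a potential with $\psi(i)=0$, put

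$$\Lambda=\sum_{(k,j)}a_{kj}\big(\psi(j)-\psi(k)\big)=2\sum_{j\in J}h_ju_{ij}\psi(j).$$

The first expression shows that $\Lambda\le R_i$. Since $\tau_\psi\ge0$, the sum in the lemma is at most

$$\sum_{(k,j)}a_{kj}\tau_\psi(k,j)+\beta\Lambda=(2+\lambda)R_i+(\beta-\lambda)\Lambda\le(2+\beta)R_i,$$

where we used $\beta\ge\lambda$. The last claim is the inequality $\Lambda\le R_i$ for $\psi=c(i,\cdot)$. Its derivation applies equally to $h=d/Q$. □

**Proof of Lemma 3.3.** Fix $i$ and define $\bar x$ as above. Give both orientations of each edge $e$ the weight $\bar x_e/2$. Then $\kappa_j=u_{ij}$, so (K1) gives a packing with at most this arc usage. Since $\tau_\psi(k,j)+\tau_\psi(j,k)=2(2+\lambda)c_{kj}$, its arcs between customers cost at most $(2+\lambda)\sum_{e\subseteq J}c_e\bar x_e$ in total.

Consider an arborescence of the packing in which $i$ has children $j_1,\dots,j_m$, with $m\ge1$. Replace the arcs leaving $i$ by the path $0,j_1,\dots,j_m$ or by the path $0,j_m,\dots,j_1$, each with half the weight. The potential terms cancel on average. So the new arcs have average cost at most

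$$f_i+(2+\lambda)\Big(\frac{c_{ij_1}+c_{ij_m}}2+\sum_{\alpha<m}c_{j_\alpha j_{\alpha+1}}\Big)\le f_i+2(2+\lambda)\sum_{\alpha\le m}c_{ij_\alpha}.$$

Arc $(i,j)$ was used with weight at most $\bar x_{ij}/2$. Hence the modified packing costs at most $f_iz_i+(2+\lambda)R_i$.

Over all facilities, each customer lies in arborescences rooted at $0$ of total weight 1. Their combined arc vector therefore enters every nonempty $S\subseteq J$ with weight at least 1, and (K2) applies. □

**Proof of Proposition 3.4.** There are $O(|I|)$ steps, each with polynomially many options, so the running time is polynomial.

By (K3) and the last claim of Lemma 3.2,
$$f(O_0)+2\beta\varepsilon\sum_jh_j\psi_0(j)\le F+2\beta\varepsilon R.$$
Together with Lemma 3.3, this gives

$$\Phi_0=f(O_0)+\varepsilon X_0\le(1+\varepsilon)F+\varepsilon(2+\lambda+2\beta)R.$$

Suppose that step $s$ chose each pair $(i,B)$ with probability $\eta\gamma_B$, and changed nothing otherwise. This is possible because $\eta\sum_iz_i\le1$. The expected added opening cost would be at most $\eta F$. Each customer would lose its old charge with probability exactly $\eta$. The new potential depends on $i$ but not on $B$, and it vanishes at $i$. So Lemma 3.2 gives

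$$\mathbb E[X_s]\le(1-\eta)X_{s-1}+\eta(2+\beta)R.$$

The minimizing option therefore satisfies $\Phi_s\le\Phi_{s-1}+\eta F+\eta(1-\eta)^{N-s}(2+\beta)R$. Summing over $s$,

$$\Phi_N\le\Phi_0+tF+(1-\varepsilon)(2+\beta)R\le(1+t+\varepsilon)F+\big(2+\beta+\varepsilon(\lambda+\beta)\big)R,$$

which is at most (11).

It remains to show that the output is a labelled forest of value at most $\Phi_N=f(O_N)+X_N$. Let $s(j)$ be the last step at which $j$ was reset, or 0 if there is none. Then $\varphi(j)=\psi_{s(j)}(j)\ge c(j,O)$.

If $p(j)$ is a customer, it belongs to the arborescence used at step $s(j)$, so $s(p(j))\ge s(j)$. A cycle of parents would thus have constant $s(\cdot)$ and lie in one arborescence, which is impossible. Moreover, $\psi_s$ is nonincreasing in $s$, so

$$\varphi(p(j))\le\psi_{s(j)}(p(j)).$$

This also holds if $p(j)$ is a facility and $s(j)\ge1$, as both sides are then 0. In either case $2c_j+\lambda r_j\le\tau_{\psi_{s(j)}}(p(j),j)$, so the charge of $j$ covers its term in (12).

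Finally, if $p(j)$ is a facility and $s(j)=0$, then $r_j\le c_j$. The charge of $j$ then covers both its term in (12) and $f_{p(j)}$. This pays for all facilities in $O\setminus O_N$. □

**Proof of Proposition 3.5.** We first prove a charging bound for Rules 1 and 2.

To a piece closed at node $v$, attach the subtree $T$ formed by the forest paths from its customers to $v$. Double $T$, add a round trip from a node of least label to a nearest open facility, and shortcut. This gives a route of cost at most $2c(T)+2\min_T\varphi$. If $n_j$ pieces are passed from $j$ to $p(j)$, then the edge between these nodes lies in at most $n_j$ such subtrees.

Let $U\subseteq J$ be connected in the forest, with top node $k$. Let $C(U)$ be the set of customers outside $U$ whose parents are in $U$. Let $\nu(U)$ be the number of closed pieces whose subtrees lie in $U$. Suppose that vectors $g,\omega\in\mathbb R^J$ satisfy

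$$\nu(U)\le g(U)+\omega(C(U))-\omega_k\quad\text{for all such }U.\tag{14}$$

We claim that the routes of the closed pieces then cost at most

$$2\sum_j\big(n_jc_j+\omega_j\Delta_j+g_j\varphi(j)\big).\tag{15}$$

Indeed, the right-hand side of (14) equals $\mu(U)$, where $\mu_j=g_j+\omega(C(\{j\}))-\omega_j$. For $\theta\ge0$, apply (14) to each component of $\{v:\varphi(v)>\theta\}$, a set that contains no facility. It follows that at most $\sum_{j:\varphi(j)>\theta}\mu_j$ subtrees have least label above $\theta$. Integrating over $\theta$ gives

$$\sum_T\min_T\varphi\le\sum_j\mu_j\varphi(j)=\sum_j\big(g_j\varphi(j)+\omega_j\Delta_j\big),$$

where the equality uses that facilities have label 0. This proves the claim.

*Rule 1.* Here $n_j\le1$, all pieces have load at most 1, and those closed at customers have load above $1/2$. Hence $\nu(U)\le2q(U)$, and (14) holds with $g=2q$ and $\omega=0$.

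We show that it also holds with

$$g=2q,\qquad\omega^1_j=\min\{1,2W_j\},$$

where $W_j$ is the total load of $j$ and its descendants. If $\omega^1(C(U))\ge1$, this follows from $\nu(U)\le2q(U)$ and $\omega^1_k\le1$.

Otherwise $\omega^1_j=2W_j$ on $C(U)$, and the right-hand side of (14) is $2W_k-\omega^1_k\ge0$. This settles the case $\nu(U)=0$. If $\nu(U)\ge1$, consider the last piece closed at $k$ or a descendant of $k$. Together with the piece it was compared with, it has load above 1. Both are disjoint from the other pieces closed in this subtree. There are at least $\nu(U)-1$ of those, each of load above $1/2$. So $2W_k>\nu(U)+1$, and (14) follows.

*Rule 2.* Here $n_j\le2$, and pieces not yet closed have load at most $1/2$. After the merging phase, any two pieces have total load above $1/2$, so any three have total load above $3/4$. If the two heaviest of three have total load below $2/3$, then the lightest has load below $1/3$, and all three fit in one vehicle. Thus every piece closed at a customer has load in $[2/3,1]$.

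Let $o_j$ be the total load passed from $j$ to $p(j)$, and take

$$g=\tfrac32q,\qquad\omega^2_j=\min\{\tfrac34,\tfrac32o_j\}.$$

A customer passed up from $k$ either entered $U$ through $C(U)$, or lies in $U$ and in none of the $\nu(U)$ closed pieces. Therefore

$$\tfrac32o_k\le\big(g(U)-\nu(U)\big)+\sum_{j\in C(U)}\tfrac32o_j,$$

and all terms on the right are nonnegative. The function $\min\{3/4,\cdot\}$ is nondecreasing and subadditive on $[0,\infty)$. Hence $\omega^2_k\le g(U)-\nu(U)+\omega^2(C(U))$, which is (14).

*Cases (a) and (b).* Average the bounds (15), with weight $1/5$ for Rule 1 (using $\omega^1$) and weight $4/5$ for Rule 2. The averaged coefficients satisfy $\bar g=\frac85q$ and $0\le\bar\omega_j\le\frac45$.

If Rule 2 passes at most one piece from $j$, then $\bar n_j\le1$. If it passes two, then $W_j\ge o_j>1/2$, so
$$\bar\omega_j=\tfrac15\cdot1+\tfrac45\cdot\tfrac34=\tfrac45,\qquad \bar n_j\le\tfrac95.$$
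In both cases $\bar n_j\le1+\bar\omega_j$, and so

$$\bar n_jc_j+\bar\omega_j\Delta_j\le c_j+\bar\omega_j(c_j+\Delta_j)\le c_j+\tfrac45r_j.$$

If $j$ is not large, then $\bar g_j=\beta h_j$. If $j$ is large, then $\bar g_j=0$, its own route costs at most $2\varphi(j)$, and $\beta h_j=(8d_j/Q+1)/5\ge1$. The cheaper of the two solutions therefore costs at most (12).

*Case (c).* Apply Rule 3 to one tree, with a uniformly random starting position. Each customer is marked with probability $1/Q$. Let $m_1,\dots,m_K$ be the marks, and let $m_0=m_{K+1}$ be the root. For $0\le\alpha\le K$, the customers from $m_\alpha$ up to but excluding $m_{\alpha+1}$ number at most $Q$.

To serve them, follow the depth-first tour from $m_\alpha$ to $m_{\alpha+1}$ and return along the tree path $P_\alpha$ between these nodes. Add a round trip from the top node $v$ of $P_\alpha$ to a nearest open facility, and shortcut. Summing $c_j+\Delta_j\le r_j$ along the two branches of $P_\alpha$ gives

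$$c(P_\alpha)+2\varphi(v)\le\varphi(m_\alpha)+\varphi(m_{\alpha+1})+r(P_\alpha).$$

Each edge lies on at most two of these paths, since each path is contained in the corresponding part of the tour. Over all trees, the expected routing cost is thus at most

$$\sum_j\big(2c_j+2r_j+2\varphi(j)/Q\big).$$

Rule 1 with $\omega=0$, including the routes of any large customers, costs at most $\sum_j(2c_j+4\varphi(j)/Q)$. Averaging these two bounds with weights $2/3$ and $1/3$ gives the routing part of (12) with $\lambda=\beta=4/3$. Each tree has at most $|J|+1$ distinct sets of marks, so the best choice can be found by enumeration. □

**Proof of Proposition 3.6.** Lemma 3.3 with $\lambda=0$ gives a forest rooted at facilities whose opening cost plus twice its length is at most $F+2R$. Run Rule 1 with two changes: large customers also enter as pieces, with load $d_j/Q$, and the rule is also applied at the roots. At most one piece remains at each root, and we serve it from there. Every closed piece $P$ has $Q/2<d(P)\le Q$. The subtrees of all these pieces are edge-disjoint, so the bound $F+2R$ pays for opening the roots and doubling the subtrees.

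Consider capacitated facility location with cost $4c_{ij}/Q$ per unit of demand. By (1), (2) and (13), $(z,u)$ is feasible for its standard relaxation. By Lemma 3.2, it costs at most $F+2R$. So (K4) gives open facilities and a fractional assignment $u'$ of total cost at most $18(F+2R)$, with demand at most $2b_i$ at facility $i$.

Assign the fraction $\sum_{j\in P}d_ju'_{ij}/d(P)$ of each closed piece $P$ to facility $i$, where assigning all of $P$ costs $2\min_{j\in P}c_{ij}$. This preserves the demand at each facility. Since $d(P)>Q/2$, it costs at most $\sum_{i,j}4d_jc_{ij}u'_{ij}/Q$, the assignment cost of $u'$. By (K5), we can make it integral at no greater cost, with demand at most $2b_i+Q$ at facility $i$.

Join each doubled subtree to its assigned facility by a round trip, and shortcut. The piece remaining at a root adds at most $Q$ to the demand there. The total cost is at most $19(F+2R)$. □
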